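# A Forward Induction Suffices for the Asymptotic Equivalence of Complex and Real Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Tan, Xie, Jiang and Zhou showed that wide complex-valued multi-layer perceptrons (MLPs) with split activations, trained by real-valued backpropagation, behave like ordinary real MLPs. Their proof rests on the Tensor Program master theorems and on cancellations among eight coupled kernels per layer. In this paper, we give a short proof from textbook Gaussian estimates. We treat each neuron as the output of a shallower network and show by induction that all neurons in a layer have the same limiting neural tangent kernel (NTK). A neuron reads only one row of its weight matrix, and one row has the same law in complex and real networks, so no interaction terms arise. The result at initialization holds under the original growth assumption. For training, we state a regularity assumption that is weaker than the one behind the original proof and admits ReLU. Finally, we show that the theorem does not extend to the discontinuous modified modReLU, which was offered as an example of it.

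## 1 Introduction

Complex-valued neural networks are usually trained by treating the real and imaginary parts of each weight as two real parameters [Trabelsi et al., 2018]. Complex multiplication ties these parameters together, so one might expect an inductive bias that real networks lack. The main theorem of Tan et al. [2022, Theorem 7] says that, under either of two conditions on the activation, the difference vanishes at infinite width. The complex MLP and a real MLP have the same NTK and the same optimization trajectory.

However, the proof is indirect. It writes the forward and backward passes as a Tensor Program, and imports the convergence of the NTK from Yang [2020] and the training dynamics from Yang and Littwin [2021]. These results control the joint use of a Gaussian matrix and its transpose by iterated conditioning. The proof then derives four forward and four backward kernels per layer, and checks four subconditions under which their interactions disappear.

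This raises a question: can the equivalence be seen without computing the interactions? We show that it can. The NTK of a neuron is a quadratic form in one Gaussian row, so it is close to a trace. That trace involves only the NTKs of single neurons in the preceding layer. The induction therefore closes without any reference to the joint law of real and imaginary parts.

**Our contributions.**

- First, we prove that the NTK of any MLP with tied rows converges almost surely to the usual real NTK. The proof is a forward induction with two kernels per layer. It uses no backward kernel, no gradient independence and no earlier infinite-width theorem.
- Second, we obtain the training dynamics from one perturbation estimate, and deduce the theorem of Tan et al. under both of its conditions. Training needs a mild regularity assumption, whose scope is explained in Section 3.1.
- Finally, we show that their second condition is a special case of the first, and that the conclusion fails if this condition is read loosely enough to include the modified modReLU.

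**Organization.** Section 2 fixes notation. Section 3 states the limit theorems for tied MLPs, and Section 4 applies them to complex networks. Section 5 credits related work and Section 6 concludes. Complete proofs are in the appendices.

## 2 Preliminaries

### 2.1 Complex-Valued Neural Networks

A complex MLP with $L$ hidden layers of width $n$ and input $h^0=z\in\mathbb C^d$ computes

$$h^l=\phi(\mathbf W_lh^{l-1}),\qquad f(z)=\Re\{\mathbf W_{L+1}h^L\}\in\mathbb R^{d_{out}},\qquad \mathbf W_l=\frac{\sigma_AA_l+i\sigma_BB_l}{\sqrt{n_{l-1}}},\tag{1}$$

where $n_0=d$ and $n_1=\dots=n_L=n$. Its parameters are the real entries of $A_l$ and $B_l$.

A real MLP of width $N$ with input $h^0=x\in\mathbb R^{N_0}$ computes

$$u^l=M_lh^{l-1},\qquad h^l=g(u^l),\qquad f(x)=u^{L+1}\in\mathbb R^{d_{out}},\qquad M_l=\frac{\sigma W_l}{\sqrt{N_{l-1}}},\tag{2}$$

where $N_1=\dots=N_L=N$ and $\sigma>0$. It is *ordinary* if every entry of every $W_l$ is a separate parameter.

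In all networks, activations act coordinatewise and the parameter vector $\theta$ starts at $\theta_0\sim\mathcal N(0,I)$. Training and test inputs range over an arbitrary fixed finite set $\mathcal X$.

### 2.2 Neural Tangent Kernel

Let $J_\theta(x)=\partial f(x)/\partial\theta$ be the Jacobian computed by backpropagation. The empirical NTK is $\widehat\Theta(x,x')=J_\theta(x)J_\theta(x')^\top$. Given inputs $x_t\in\mathcal X$ and continuously differentiable losses $\mathcal L_t$, which absorb the labels and learning rates, real-valued backpropagation performs the update

$$\theta_{t+1}=\theta_t-J_{\theta_t}(x_t)^\top\nabla\mathcal L_t\big(f_t(x_t)\big),\tag{3}$$

where $f_t$ is the network with parameters $\theta_t$.

The limit will be the kernel of Jacot et al. [2018]. Put $\Sigma_1(x,x')=\Theta_1(x,x')=\sigma^2\langle x,x'\rangle/N_0$. With $U_l$ a centered Gaussian process on $\mathcal X$ of covariance $\Sigma_l$, define

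$$\begin{aligned}\Sigma_{l+1}(x,x')&=\sigma^2\,\mathbb E\big[g(U_l(x))\,g(U_l(x'))\big],\\ \Theta_{l+1}(x,x')&=\Sigma_{l+1}(x,x')+\sigma^2\,\mathbb E\big[g'(U_l(x))\,g'(U_l(x'))\big]\,\Theta_l(x,x').\end{aligned}\tag{4}$$

## 3 Tied multi-layer perceptrons

In this section, we isolate the only property of complex multiplication that the proof uses.

**Definition 1 (Tied MLP)** *Fix an integer $k$. Network (2) is a tied MLP if:*

1. *every entry of $W_l$ is a parameter or its negative, and different layers use different parameters;*
2. *the rows of each $W_l$ are partitioned into at most $k$ blocks, and no parameter occurs twice within a block;*
3. *the readout $W_{L+1}$ is a single block.*

At initialization each block is a standard Gaussian matrix, but different blocks may be dependent. Ordinary MLPs have $k=1$. Complex MLPs will have $k=2$.

### 3.1 Tied network setup

The first assumption is the growth condition of Tan et al. As in their Theorem B.9, the derivative may be a weak one.

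**Assumption 2** *There is a polynomially bounded Borel function $g'$, used in backpropagation, such that $g(b)-g(a)=\int_a^bg'$ for all $a,b$.*

The second assumption is used only for training. Let $Z\sim\mathcal N(0,1)$, and let
$$\omega_\eta(a)=\sup\{|g'(b)-g'(c)|:\ b,c\in(a-\eta,a+\eta)\}.$$
This function is lower semicontinuous, hence Borel.

**Assumption 3** *One of the following holds:*

*(a) $g'$ is bounded and continuous almost everywhere;*

*(b) for all $s,p>0$, we have $\log^p(1/\eta)\,\mathbb E\,\omega_\eta(sZ)^2\to0$ as $\eta\to0$.*

Case (a) includes ReLU, sigmoid and tanh. Case (b) includes every pseudo-Lipschitz $g'$, meaning that $|g'(a)-g'(b)|\le C(1+|a|+|b|)^q|a-b|$ for some $C,q$.

Tan et al. state only the growth condition. They take the training dynamics from Yang and Littwin [2021], whose master theorem (their Theorem B.4) assumes pseudo-Lipschitz nonlinearities, and $g'$ is one of the nonlinearities of the training program. Assumption 3 is weaker than that requirement. For activations that satisfy Assumption 2 but not Assumption 3, we prove the result at initialization only.

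### 3.2 NTK for any tied network

**Theorem 4 (NTK at initialization)** *For a tied MLP under Assumption 2, as $N\to\infty$, the NTK at initialization satisfies*
$$\widehat\Theta(x,x')\to\Theta_{L+1}(x,x')\,I_{d_{out}}\qquad\text{almost surely, for all }x,x'\in\mathcal X.$$
*This holds however the networks of different widths are coupled.*

Let $\mathring f_0$ have $d_{out}$ independent coordinates, each a centered Gaussian process of covariance $\Sigma_{L+1}$. Define kernel gradient descent by

$$\mathring f_{t+1}(x)=\mathring f_t(x)-\Theta_{L+1}(x,x_t)\,\nabla\mathcal L_t\big(\mathring f_t(x_t)\big).\tag{5}$$

**Theorem 5 (NTK during training)** *Under Assumptions 2 and 3, the tied MLPs of all widths can be coupled with $\mathring f_0$ so that, almost surely, for every $t$ and all $x,x'\in\mathcal X$,*
$$f_t(x)\to\mathring f_t(x),\qquad J_{\theta_t}(x)J_{\theta_t}(x')^\top\to\Theta_{L+1}(x,x')\,I_{d_{out}}.$$
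*In particular, $(f_0,\dots,f_T)$ converges in law to $(\mathring f_0,\dots,\mathring f_T)$ for every $T$.*

The proofs are in Appendices B and C. The coupling serves only to make the random initial outputs converge. Neither limit depends on how the rows are tied.

## 4 Comparison of complex and real networks

### 4.1 Complex multi-layer perceptrons as tied networks

Suppose that $\sigma_A=\sigma_B>0$ and $\phi(\alpha+i\beta)=g(\alpha)+ig(\beta)$. Stacking real parts above imaginary parts turns (1) into (2), with $N_0=2d$, $N=2n$, $\sigma=\sqrt2\sigma_A$ and

$$W_l=\begin{pmatrix}A_l&-B_l\\B_l&A_l\end{pmatrix}\quad(l\le L),\qquad W_{L+1}=\begin{pmatrix}A_{L+1}&-B_{L+1}\end{pmatrix}.\tag{6}$$

No parameter occurs twice in $(A_l\ \ {-B_l})$, nor in $(B_l\ \ A_l)$. Hence the complex MLP is a tied MLP with $k=2$.

### 4.2 Asymptotic equivalence of training dynamics

**Definition 6 (after Tan et al., 2022)** *Two networks are asymptotically equivalent if, as their widths grow, their initial NTKs converge to one deterministic kernel and their outputs during training converge in law to one trajectory.*

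**Theorem 7** *Consider the complex MLP (1) with $\sigma_A=\sigma_B>0$. Let $\phi(\alpha+i\beta)=\phi_1(\alpha,\beta)+i\phi_2(\alpha,\beta)$ be continuous with polynomially bounded weak derivatives, and suppose that one of the following holds.*

***Condition 1*** *$\phi(\alpha+i\beta)=\phi_R(\alpha)+i\phi_R(\beta)$ for a real function $\phi_R$.*

***Condition 2*** *$\phi_2(\alpha,\beta)=\phi_1(\beta,-\alpha)$ and $\partial\phi_1/\partial\beta=\partial\phi_2/\partial\alpha=0$.*

*Consider also the ordinary real MLP of the same depth with input $(\Re z,\Im z)$, activation $g=\phi_1(\cdot,0)$ and $\sigma=\sqrt2\sigma_A$. The initial NTKs of both networks converge almost surely to $\Theta_{L+1}I_{d_{out}}$. If $g$ satisfies Assumption 3, both trajectories converge to (5), almost surely under a suitable coupling, so the networks are asymptotically equivalent.*

The proof is in Appendix D. The factor $\sqrt2$ is the normalization used by Tan et al. [2022, Section 5].

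**Discussion about Condition 1.** This condition covers $\mathbb C$ReLU, $\mathbb C$Sigmoid and $\mathbb C$tanh, all of which satisfy Assumption 3. The real part of a pre-activation at one input is generally correlated with its imaginary part at another. A split activation never combines the two parts, so this correlation does not enter the induction.

**Discussion about Condition 2.** Appendix D shows that Condition 2 implies Condition 1. Tan et al. also list the modified modReLU, $\phi(z)=z\mathbf 1\{|z|\ge\rho\}$, under Condition 2. It satisfies the equations of that condition off the circle $|z|=\rho$. But it jumps across the circle, so it has no weak derivative. No version of Theorem 7 can include it.

**Proposition 8** *Let $\phi(z)=z\mathbf 1\{|z|\ge\rho\}$ with $\rho>0$, and let $L=d=d_{out}=1$ and $\sigma_A=\sigma_B=1$. As in Tan et al. [2022, Section 5], let the real network have width $2n$, untied weights and $\sigma=\sqrt2$, and let it apply $\phi$ to the coordinate pairs $(j,n+j)$. At the inputs $z=1$ and $z'=e^{i\gamma}$ with $0<\gamma<\pi/2$, the limiting NTK of the complex network is strictly larger than that of the real network.*

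The proof is in Appendix E.

## 5 Related work

The equivalence theorem is due to Tan et al. [2022], and we know of no other proof of it. The representation (6) is standard [Trabelsi et al., 2018]. The forward recursion for the NTK comes from Jacot et al. [2018], who send the widths to infinity one after another. Our treatment of the forward pass is the usual layerwise argument for Gaussian process limits; see Hanin [2023].

The closest arguments at initialization apply the Hanson–Wright inequality to untied networks. Fan and Wang [2020] do so to study NTK spectra. Mohamadi et al. [2023] combine it with the forward recursion to show that the NTK of a ReLU-type network is close to a scalar kernel times the identity. Terjék and González-Sánchez [2025] prove finite-width concentration for the activations $as+b|s|$ without assuming gradient independence. Our observation is that an induction on single neurons needs only the law of one block, so it applies unchanged to tied rows.

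For training, we follow the standard plan of controlling the Jacobian on a ball around initialization [Lee et al., 2019]. The role of the largest coordinate of the backpropagated vector was identified by Liu et al. [2020]. Separating the few pre-activations that move far is familiar from the analysis of ReLU networks [Allen-Zhu et al., 2019]. A recent preprint [arXiv:2612.37191] also treats the training of tensor programs by perturbation, for nonlinearities with bounded Lipschitz derivatives.

## 6 Conclusion

Wide complex MLPs with split activations train like real MLPs because each neuron reads one Gaussian row, whose law is unaffected by complex multiplication. This gives an elementary proof of the equivalence, valid for every pattern of tied rows. When the activation mixes the real and imaginary parts, the complex structure can survive at infinite width, as Proposition 8 shows.

## A Standard estimates

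We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. Let $w,w'$ be independent standard Gaussian vectors, let $\tau\ge1$, and let $c>0$ denote an absolute constant.

**(G1)** For a fixed vector $a$, $\ \mathbb P(|w^\top a|>\tau\|a\|)\le2e^{-\tau^2/2}$.

**(G2)** For a fixed matrix $G$, $\ \mathbb P(|w^\top Gw-\operatorname{tr}G|>\tau\|G\|_F)\le2e^{-c\tau}$. This is the Hanson–Wright inequality [Vershynin, 2018, Theorem 6.2.1]. Applied to the stacked vector $(w,w')$, it gives the same bound for $|w^\top Gw'|$.

**(G3)** A standard Gaussian matrix with at most $N$ rows and at most $N$ columns has norm at most $3\sqrt N$, except with probability $2e^{-cN}$ [Vershynin, 2018, Corollary 7.3.3].

**(G4)** Let $X_1,\dots,X_N$ be centered, with fourth moments at most $C$. Suppose that they form at most $k$ blocks, each consisting of independent variables. Then
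$$\mathbb P\Big(\Big|\frac1N\sum_jX_j\Big|>N^{-1/8}\Big)\le3Ck^4N^{-3/2}.$$
Indeed, each block sum has fourth moment at most $3CN^2$, and the inequalities of Minkowski and Markov give the bound.

We apply these estimates conditionally on earlier layers, with $\tau=\log^2N$. At each width, (G1) and (G2) are used $O(N^2)$ times, and (G3) and (G4) are used $O(1)$ times. The failure probabilities are summable. By Borel–Cantelli, all the bounds therefore hold almost surely for large $N$, under any coupling of the widths.

Limits and $O(\cdot)$ bounds below are meant in this sense, uniformly over inputs and coordinates. The symbol $\tilde O(\cdot)$ hides a fixed power of $\log N$.

## B Proof of Theorem 4: NTK at initialization

**Forward pass.** Put $\widehat\Sigma_l(x,x')=\sigma^2\langle h^{l-1}(x),h^{l-1}(x')\rangle/N_{l-1}$. Given the layers before $l$, each coordinate $u^l_j(\cdot)$ is a centered Gaussian process of covariance $\widehat\Sigma_l$. Coordinates within one block are conditionally independent.

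We record two facts about $s=\Sigma_l(x,x)^{1/2}$.

If $s=0$, then $h^{l-1}(x)=0$, and so $u^l(x)=0$, for every $\theta$. For $l=1$ this says that $x=0$. For $l>1$ we have $\mathbb E\,g(U_{l-1}(x))^2=0$. Then either $g\equiv0$, or $\Sigma_{l-1}(x,x)=0$ and $g(0)=0$, and the claim follows by induction.

If $s>0$, comparing densities gives

$$\mathbb E\,F(\hat sZ)\le4\,\mathbb E\,F(2sZ)\qquad\text{for all Borel }F\ge0\text{ and }\hat s\in[s/2,2s].\tag{7}$$

**Lemma B.9** *For $l\le L+1$ we have $\widehat\Sigma_l\to\Sigma_l$. For $l\le L$ and each polynomially bounded Borel function $\psi$,*

$$\frac1N\sum_j\psi(u^l_j(x))\,\psi(u^l_j(x'))\to\mathbb E\big[\psi(U_l(x))\,\psi(U_l(x'))\big].\tag{8}$$

**Proof** We have $\widehat\Sigma_1=\Sigma_1$, and (8) with $\psi=g$ gives $\widehat\Sigma_{l+1}\to\Sigma_{l+1}$. So it suffices to deduce (8) from $\widehat\Sigma_l\to\Sigma_l$.

On the event $\|\widehat\Sigma_l-\Sigma_l\|\le1$, the summands have bounded conditional fourth moments. By (G4), their average differs by $o(1)$ from $\mathbb E_\xi[\psi(\widehat U(x))\psi(\widehat U(x'))]$, where $\widehat U=\widehat\Sigma_l^{1/2}\xi$ and $\xi$ is an auxiliary standard Gaussian vector indexed by $\mathcal X$.

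Take $U_l=\Sigma_l^{1/2}\xi$, so that $\widehat U\to U_l$. By Cauchy–Schwarz, it remains to show that $\psi(\widehat U(x))\to\psi(U_l(x))$ in $L^2$ for each $x$. If $s=0$, both sides equal $\psi(0)$. If $s>0$, dominated convergence handles bounded continuous $\psi$. Such functions are dense in $L^2(\mathcal N(0,4s^2))$, so (7) handles general $\psi$. ∎

**Jacobians.** Let $J_l=\partial u^l/\partial\theta$ and $D_l=\operatorname{diag}g'(u^l)$. The matrix $M_l=M_l(\theta)$ is linear in $\theta$. Let $E_l$ be the linear map $v\mapsto M_l(v)h^{l-1}$. The chain rule reads

$$J_1=E_1,\qquad J_{l+1}=E_{l+1}+M_{l+1}D_lJ_l.\tag{9}$$

Each parameter occurs at most $k$ times. Bounding the operator norm by the Frobenius norm thus gives

$$\|M_l(v)\|\le\sigma\sqrt{k/N_{l-1}}\;\|v\|.\tag{10}$$

Lemma B.9 gives $\|h^{l-1}\|=O(\sqrt{N_{l-1}})$, so $\|E_l\|=O(1)$. Together with (G1), it also gives $\|u^l\|_\infty=\tilde O(1)$, so $\|D_l\|=\tilde O(1)$. Applying (G3) to each block gives $\|M_l\|=O(1)$ for $l\ge2$. Hence $\|J_l\|=\tilde O(1)$ by (9).

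**The NTK of a neuron.** Fix $x,x'$ and put $K_l=J_l(x)J_l(x')^\top$. We prove by induction on $l$ that

$$(K_l)_{ij}\to\delta_{ij}\,\Theta_l(x,x')\qquad\text{uniformly over rows }i,j\text{ in a common block.}\tag{11}$$

Row $j$ of $E_l$ is the vector $\sigma h^{l-1}/\sqrt{N_{l-1}}$, placed with fixed signs on the parameters of row $j$ of $W_l$. Within a block we therefore have $(E_l(x)E_l(x')^\top)_{ij}=\delta_{ij}\widehat\Sigma_l(x,x')$. This proves (11) for $l=1$.

Assume (11) for some $l\le L$, and let $w_j$ denote row $j$ of $W_{l+1}$. The two terms of $J_{l+1}$ in (9) are supported on disjoint sets of parameters. So, within a block,

$$(K_{l+1})_{ij}=\delta_{ij}\widehat\Sigma_{l+1}(x,x')+w_i^\top Gw_j,\qquad G=\frac{\sigma^2}{N}D_l(x)K_lD_l(x').$$

The matrix $G$ is independent of $W_{l+1}$, and $\|G\|_F\le\sqrt N\|G\|=\tilde O(N^{-1/2})$. By (G2),
$$w_i^\top Gw_j=\delta_{ij}\operatorname{tr}G+\tilde O(N^{-1/2}).$$

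The trace involves only the diagonal of $K_l$:
$$\operatorname{tr}G=\frac{\sigma^2}N\sum_mg'(u^l_m(x))\,g'(u^l_m(x'))\,(K_l)_{mm}.$$

By (11), and by (8) with $\psi=|g'|$, replacing every $(K_l)_{mm}$ by $\Theta_l(x,x')$ changes this expression by $o(1)$. Now (8) with $\psi=g'$ and the recursion (4) give (11) for $l+1$.

The readout is a single block, so (11) for $l=L+1$ is Theorem 4. ∎

## C Proof of Theorem 5: NTK during training

Fix an input $x$ and let $\mathcal B=\{\theta:\|\theta-\theta_0\|\le\log N\}$. Unmarked quantities are evaluated at $\theta_0$ and barred ones at $\theta\in\mathcal B$. We write $\Delta$ for the barred value minus the unmarked one. All bounds are uniform over $\mathcal B$.

**Bounds on the ball.** By (10), $\|\Delta M_l\|=\tilde O(N_{l-1}^{-1/2})$. We also have $\Delta h^0=0$ and
$$\Delta u^l=\Delta M_l\,h^{l-1}+\bar M_l\,\Delta h^{l-1}.$$

If $\|\Delta h^{l-1}\|=\tilde O(1)$, it follows that $\|\Delta u^l\|=\tilde O(1)$. The coordinates of $u^l$ and $\bar u^l$ then lie in an interval on which $|g'|=\tilde O(1)$, so $\|\Delta h^l\|=\tilde O(1)$. By induction, these bounds hold in every layer.

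Let $\Lambda\ge1$ bound all $\|\bar D_l\|$. We take $\Lambda$ constant in case (a) of Assumption 3, and a power of $\log N$ in case (b). Then (10) and (9) give
$$\|\Delta E_l\|=\tilde O(N^{-1/2}),\qquad\|\bar J_l\|=O(\Lambda^{l-1}).$$

**Lemma C.10** *We have $\sup_{\theta\in\mathcal B}\|\Delta J_{L+1}\|\to0$.*

**Proof** Taking differences in (9) gives $\Delta J_1=0$ and
$$\Delta J_{l+1}=M_{l+1}D_l\,\Delta J_l+M_{l+1}\,\Delta D_l\,\bar J_l+\big(\Delta E_{l+1}+\Delta M_{l+1}\bar D_l\bar J_l\big).$$
The term in parentheses has norm $\tilde O(N^{-1/2})$. Unrolling the recursion gives
$$\Delta J_{L+1}=\sum_{l=1}^LM_{L+1}C_l\,\Delta D_l\,\bar J_l+\tilde O(N^{-1/2}),$$
where $C_L=I$ and $C_l=D_LM_L\cdots D_{l+1}M_{l+1}$. The matrix $C_l$ is independent of $W_{L+1}$ and has norm $O(\Lambda^{L-l})$.

Fix $l$ and one of the $d_{out}$ rows $w$ of $W_{L+1}$, and put $b=\sigma N^{-1/2}C_l^\top w$. It suffices to show that $\|\bar J_l\|\,\|\Delta D_l\,b\|\to0$. Let $s=\Sigma_l(x,x)^{1/2}$. If $s=0$, then $\Delta D_l=0$, so we may assume that $s>0$.

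Put $\eta=N^{-1/4}$ and $\Omega=\operatorname{diag}\omega_\eta(u^l)$. Since $\|\Delta u^l\|=\tilde O(1)$, only $\tilde O(N^{1/2})$ coordinates have $|\Delta u^l_j|\ge\eta$. By (G1), $\|b\|_\infty=\tilde O(N^{-1/2})$, so each of these contributes $\tilde O(1/N)$ to $\|\Delta D_l\,b\|^2$. On all other coordinates, $|(\Delta D_l)_{jj}|\le\Omega_{jj}$. Therefore
$$\|\Delta D_l\,b\|^2\le\|\Omega b\|^2+\tilde O(N^{-1/2}).$$

The right side no longer depends on $\theta$. The matrix $C_l\Omega^2C_l^\top$ is independent of $w$ and has norm $\tilde O(1)$, so (G2) gives
$$\|\Omega b\|^2=\frac{\sigma^2}Nw^\top C_l\Omega^2C_l^\top w\le\sigma^2\|C_l\|^2\,\frac1N\sum_j\omega_\eta(u^l_j)^2+\tilde O(N^{-1/2}).$$

The functions $\omega_\eta$ with $\eta\le1$ share one polynomial bound. So (G4) applies as in Lemma B.9, and by (7) the last average is at most $4\,\mathbb E\,\omega_\eta(2sZ)^2+N^{-1/8}$. Altogether,
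$$\|\bar J_l\|^2\,\|\Delta D_l\,b\|^2\le O\big(\Lambda^{2L}\,\mathbb E\,\omega_\eta(2sZ)^2\big)+\tilde O(N^{-1/8}).$$
This tends to zero, by dominated convergence in case (a) and by hypothesis in case (b). ∎

Theorem 4 gives $\|J_{\theta_0}(x)\|=O(1)$. Combining it with Lemma C.10, we obtain

$$\sup_{\theta,\theta'\in\mathcal B}\big\|J_\theta(x)J_{\theta'}(x')^\top-\Theta_{L+1}(x,x')I_{d_{out}}\big\|\to0.\tag{12}$$

**Initial outputs.** View $f_0$ as an $|\mathcal X|\times d_{out}$ matrix. Given the hidden layers, it has the law of $\widehat\Sigma_{L+1}^{1/2}\Xi$, where $\Xi$ is a standard Gaussian matrix. Take one $\Xi$ for all widths, independent of the hidden layers. Draw $W_{L+1}$ from its conditional law given the hidden layers and $f_0=\widehat\Sigma_{L+1}^{1/2}\Xi$. This preserves the law of each network, and Lemma B.9 gives $f_0\to\mathring f_0:=\Sigma_{L+1}^{1/2}\Xi$.

**Trajectory.** For any Lipschitz function $u:[0,1]\to\mathbb R$, we have
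$$g(u(r))-g(u(0))=\int_0^rg'(u(q))\,u'(q)\,dq.$$
This is immediate for continuous $g'$, and extends to locally bounded Borel $g'$ by the monotone class theorem. Applied layer by layer, it shows that increments of $f$ along parameter segments are integrals of the backpropagated Jacobian. With $\theta_{t,r}=\theta_t+r(\theta_{t+1}-\theta_t)$, the update (3) thus gives

$$f_{t+1}(x)=f_t(x)-\Big(\int_0^1J_{\theta_{t,r}}(x)J_{\theta_t}(x_t)^\top dr\Big)\nabla\mathcal L_t\big(f_t(x_t)\big).\tag{13}$$

Fix an outcome on which (12) holds and $f_0\to\mathring f_0$. We show by induction on $t$ that $f_t\to\mathring f_t$ and that $\|\theta_t-\theta_0\|$ stays bounded as $N\to\infty$. Both claims hold for $t=0$.

Suppose that they hold for $t$. Then $\theta_t\in\mathcal B$ for large $N$, so $\|J_{\theta_t}(x_t)\|$ is bounded by (12). Moreover, $\nabla\mathcal L_t(f_t(x_t))\to\nabla\mathcal L_t(\mathring f_t(x_t))$. The step (3) is therefore bounded, and the whole segment from $\theta_t$ to $\theta_{t+1}$ eventually lies in $\mathcal B$. By (12), the right side of (13) converges to that of (5), which completes the induction.

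The claim about the NTK at time $t$ is (12) with $\theta=\theta'=\theta_t$. ∎

## D Proof of Theorem 7: Asymptotic equivalence

Under Condition 2, the function $\phi_1$ is continuous and its weak derivative in $\beta$ vanishes. Hence $\phi_1(\alpha,\beta)=g(\alpha)$, and $\phi_2(\alpha,\beta)=\phi_1(\beta,-\alpha)=g(\beta)$. So Condition 1 holds.

Under Condition 1, $g=\phi_R$ satisfies Assumption 2. By (6), the complex MLP is a tied MLP with $k=2$. The ordinary real MLP is a tied MLP with $k=1$ and the same $g$, $\sigma$, depth and inputs. Theorem 4 gives both networks the limiting NTK $\Theta_{L+1}I_{d_{out}}$. Under Assumption 3, Theorem 5, with the same $\Xi$ for both networks, gives both the limiting trajectory (5). ∎

## E Proof of Proposition 8: The modified modReLU

Identify $\mathbb C$ with $\mathbb R^2$ and put $c=\cos\gamma\in(0,1)$. Both networks have the form
$$f(z)=n^{-1/2}\sum_{j=1}^n\langle v_j,\phi(T_jz)\rangle,$$
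with independent $v_j\sim\mathcal N(0,I_2)$ and independent $2\times2$ matrices $T_j$. In the real network, $T_j$ has four standard Gaussian parameters. In the complex network, it is multiplication by $a_j+ib_j$ with standard Gaussian $a_j,b_j$.

Drop the index $j$. In both cases, $V=Tz$ and $V'=Tz'$ are standard Gaussian vectors. The gradients of $\langle v,Tz\rangle$ and $\langle v,Tz'\rangle$ in the parameters of $T$ have inner product $c\|v\|^2$. Off the circle, the Jacobian of $\phi$ at $V$ is $\mathbf 1\{|V|\ge\rho\}I_2$. By the law of large numbers, each NTK converges to

$$\mathbb E\langle\phi(V),\phi(V')\rangle+2c\,\mathbb P\big(|V|\ge\rho,\ |V'|\ge\rho\big).\tag{14}$$

In the complex network, $V'=e^{i\gamma}V$, so (14) equals
$$c\,\mathbb E|\phi(V)|^2+2c\,\mathbb P(|V|\ge\rho).$$

In the real network, $V'=cV+\sqrt{1-c^2}\,V''$, where $V''$ is an independent copy of $V$. Let $\phi^{(m)}$ be the degree-$m$ part of the Hermite expansion of $\phi$. Since $\phi$ is odd, $\phi^{(0)}=0$, and Mehler's formula gives
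$$\mathbb E\langle\phi(V),\phi(V')\rangle=\sum_{m\ge1}c^m\,\mathbb E|\phi^{(m)}(V)|^2\le c\,\mathbb E|\phi(V)|^2.$$

The pair $(V,V')$ has a positive density on $\mathbb R^4$, so $\mathbb P(|V|\ge\rho,\ |V'|\ge\rho)<\mathbb P(|V|\ge\rho)$. Hence (14) is strictly smaller for the real network. ∎
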